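# On Stable Embeddings in Euclidean Space That Cancel Integration Errors to Any Finite Order

Claude

*Autonomous unpublished manuscript*

**Summary.** Transversal stabilization of an embedded manifold damps only the errors that point off the manifold. We show that the embedding and the feedback can be designed so that, up to any prescribed order $p\ge2$, all integration errors are of this kind. For a nowhere vanishing vector field on a closed $m$-manifold, a generic embedding in $\mathbb R^N$ with $N\ge 2m+p-1$ admits a stabilizing feedback and a retraction through which every consistent Runge–Kutta method, Euler's included, has order $p$. The design is independent of the method and of the step sizes. An unknown time-varying delay of small size $h$, common to all coordinates, changes the retracted velocity by only $O(h^p)$. The number $2m+p-1$ is the exact threshold for genericity, and every real analytic design needs $N\ge m+p-1$. For control systems on an $m$-dimensional submanifold of $\mathbb R^n$, with states and inputs in compact sets and the input held over each step, the Runge–Kutta statement holds for a dynamic extension of dimension $(n+1)(p+1)$. A generic single-input system, nonaffine in the input, needs dimension at least $mp$.

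## 1 Introduction

Chang [1] treats a control system on a manifold $M$ by embedding $M$ in Euclidean space, extending the dynamics, and adding a feedback term that makes $M$ attractive. One purpose of this construction is to let ordinary Euclidean algorithms replace geometric ones. It was used for simulation with feedback integrators [2], and it has been carried over to predictive control [3] and to discrete-time systems [4]. Like the older stabilization of Baumgarte [5], it keeps the computed state near $M$, but it does not correct errors along $M$. Euler's method generally remains of first order, and a small delay has a first-order effect on the motion. It is therefore natural to ask how much accuracy the embedding and the feedback can supply by themselves. We show that they can supply any finite order, and we bound the cost in dimensions from above and below.

The idea is as follows. The leading errors of an integrator are combinations of higher time derivatives of the embedded trajectory. In sufficiently high dimension, the derivatives of orders $2,\dots,p$ are independent modulo the tangent space, so the errors can be stored in transversal coordinates and damped there. The difficulty is that the damping is executed by the same inaccurate integrator and creates new errors. We choose transversal coordinates that behave like the cumulants of a distribution spread along the trajectory. The point of $M$ then plays the role of the mean, which no consistent integrator disturbs. For control systems a second construction is needed, because the higher derivatives jump whenever the input does.

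The closest earlier result known to us is that of Absil and Malick [6]: a tangent step followed by nearest-point projection agrees with a geodesic to second order. Higher order can be obtained by Butcher's processing [7], by modified vector fields [8], or by Richardson extrapolation [9]. These techniques use knowledge of the step size and of the method. Our vector field and retraction use neither, so they also apply to delays and holding times that are unknown. We borrow several ideas. The independence condition is a variant of Nash's freeness condition [10]. The proofs exploit the equivariance of integrators under affine maps [11]. The construction for control systems stores a polynomial, as Nordsieck's method does [12], and moves it along nearly straight lines, as rectified flows do [13].

Section 2 contains the results, with applications to the rigid body, and Section 3 concludes. The contributions are:

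1. order $p$ for all Runge–Kutta methods and all common delays in dimension $2m+p-1$, for nowhere vanishing vector fields on closed manifolds (Theorems 1 and 2);
2. order $p$ for all Runge–Kutta methods in dimension $(n+1)(p+1)$, for control systems with held inputs on compact sets (Theorem 3);
3. lower bounds on the dimension for generic embeddings, for analytic designs and for generic control systems (Theorems 4–6).

## 2 Main Results

### 2.1 Mathematical Preliminaries

All maps are smooth unless stated otherwise, and a closed manifold is compact without boundary. The manifold $M$ has dimension $m\ge1$. We regard it as a submanifold of some $\mathbb R^n$, so that points and tangent vectors can be subtracted. An integer $p\ge2$ is fixed.

A consistent Runge–Kutta step of length $\eta$ for a vector field $F$ on $\mathbb R^N$ is given by
$$
Y_i=z+\eta\sum_l a_{il}F(Y_l),\qquad z^+=z+\eta\sum_i b_iF(Y_i),\qquad \sum_i b_i=1. \tag{1}
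$$
It is *bounded by* $\Lambda\ge1$ if $\sum_i|b_i|\le\Lambda$ and $\sum_l|a_{il}|\le\Lambda$ for all $i$. The number of stages is arbitrary. For an implicit method, any solution of the stage equations is allowed.

**Definition 1.** Let $F$ be bounded. A Lipschitz curve $z:[0,T]\to\mathbb R^N$ is an *$(h,\Lambda)$-run* of $F$ in either of the following cases.

(a) It is the piecewise affine interpolation of finitely many steps (1), each of length at most $h$ and bounded by $\Lambda$. The length and the method may change at every step.

(b) For almost every $t$,
$$
\dot z(t)=\int F(z(s))\,\mu_t(ds),
$$
where $\mu_t$ is a real signed measure on $[t-h,t]\cap[0,T]$ of total mass $1$ and total variation at most $\Lambda$.

Case (b) includes time-varying delays, distributed delays and sample-and-hold at arbitrary instants.

Both cases can be handled through the following sets. Let $S_0(z)$ be the closed ball about the origin of radius $\sup\|F\|$, and put
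$$
S_{q+1}(z)=\Big\{F\Big(z+\sum_i\tau_iv_i\Big):\ v_i\in S_q(z),\ \sum_i|\tau_i|\le p\Lambda h\Big\},
$$
where the sums are finite. These sets decrease with $q$. By Carathéodory's theorem they are compact, and integrals of their elements can be replaced with finite sums.

**Lemma 1.** *Along an $(h,\Lambda)$-run, for almost every $t$,*
$$
\dot z(t)=\sum_i b_iv_i,\qquad v_i\in S_p(z(t)),\quad \sum_i b_i=1,\quad \sum_i|b_i|\le\Lambda .
$$
*In a step (1) bounded by $\Lambda$ with $\eta\le h$, every $F(Y_i)$ belongs to $S_p(z)$.*

*Proof.* Let $y$ be a point of the segment from $z$ to $z^+$ in (1). Each $Y_i-y$ is a combination of the vectors $F(Y_l)$ whose coefficients have absolute sum at most $2\Lambda h$. By induction on $q$, all $F(Y_i)$ lie in $S_q(y)$. This proves case (a) and the last assertion.

In case (b), let $I_q=[t-(p+1-q)h,\,t]\cap[0,T]$. We claim that $F(z(s))\in S_q(z(t))$ for $s\in I_q$ and $q\le p$. This is clear for $q=0$. For $s\in I_{q+1}$, the difference $z(s)-z(t)$ is an integral of $F\circ z$ over $I_q$ against a measure of total variation at most $p\Lambda h$, which gives the induction step. Finally, $\mu_t$ is carried by $I_p$. ∎

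### 2.2 Systems without Input

#### 2.2.1 Theory

Let $X$ be a vector field on a closed manifold $M$. Denote its flow by $\varphi_t$ and differentiation along it by $L$. Call an embedding $\iota:M\to\mathbb R^N$ *$p$-free* if, at every $x\in M$, the vectors $L^2\iota(x),\dots,L^p\iota(x)$ are linearly independent modulo the tangent space of $\iota(M)$.

**Theorem 1.** *Let $\iota$ be $p$-free. There exist a neighborhood $W$ of $\iota(M)$, a map $\pi:W\to M$ with $\pi\circ\iota=\mathrm{id}$, and a compactly supported vector field $F$ on $\mathbb R^N$ with the following properties.*

1. *On $W$ one has $F=X_e-G\nabla\tilde V$, where $X_e\circ\iota=L\iota$, $\tilde V\ge0$, $\tilde V^{-1}(0)=\iota(M)$, $\nabla\tilde V\cdot X_e=0$, and $G(z)$ is symmetric positive definite. Moreover, $\nabla\tilde V\cdot F=-2\tilde V$.*
2. *For every $\Lambda$ there are $h_0,C>0$, independent of $T$, such that every $(h,\Lambda)$-run with $h\le h_0$ and $z(0)\in\iota(M)$ stays in $W$ and within $Ch$ of $\iota(M)$. Its retraction $x(t)=\pi(z(t))$ satisfies*
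$$
\|\dot x(t)-X(x(t))\|\le Ch^p\quad\text{for almost every }t. \tag{2}
$$

Property 1 is the structure used in [1], with a gain matrix in front of the gradient. By Gronwall's inequality, (2) gives $x(t)=\varphi_t(x(0))+O(h^p)$ on bounded time intervals.

We first construct $F$ and $\pi$. Work in the algebra $\mathbb R[\lambda]/(\lambda^{2p+1})$, and define
$$
E_x\Big(\sum_{i=0}^{2p}c_i\lambda^i\Big)=\sum_{i=0}^{2p}c_iL^i\iota(x),\qquad Q_r=\sum_{j=2}^pr_j\lambda^j\quad(r\in\mathbb R^{p-1}).
$$
Let $\mathcal N_x$ consist of the vectors orthogonal to the tangent space and to $L^2\iota(x),\dots,L^p\iota(x)$. These spaces form a vector bundle. Set
$$
\Psi(x,r,\nu)=E_x(e^{Q_r})+\nu\quad(\nu\in\mathcal N_x),\qquad Z_j=\frac{\partial\Psi}{\partial r_j}=E_x(\lambda^je^{Q_r}).
$$
At $r=0$, $\nu=0$ we have $\Psi=\iota$ and $Z_j=L^j\iota$, so the derivative of $\Psi$ is invertible there. Hence $(x,r,\nu)$ are coordinates on a tubular neighborhood of $\iota(M)$. In these coordinates, put $\pi=x$ and define $F$ by
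$$
\dot x=X(x),\qquad \dot r=-r,\qquad \nabla_t\nu=-\nu, \tag{3}
$$
where $\nabla_t\nu$ is the orthogonal projection of $\dot\nu$ onto $\mathcal N_x$. Cut $F$ off, leaving it unchanged on a smaller tube $W$.

Fix $\Lambda$ and positive numbers $C_2,\dots,C_p$, to be chosen later, and let
$$
\mathcal B_h=\{\Psi(x,r,\nu):\ |r_j|\le C_jh^{j-1}\ (2\le j\le p),\ \ \|\nu\|\le h^{p-1}\}.
$$
In the next two lemmas, $z=\Psi(x,r,\nu)\in\mathcal B_h$ and $h$ is small. The threshold for $h$ and the constants in $O(\cdot)$ may depend on $\Lambda$ and on all the $C_j$, but not on $z$.

Write $\zeta=h\lambda$ and $\rho_j=h^{1-j}r_j$. Consider a polynomial $w=\sum_{j=1}^pw_j\zeta^j$ with bounded coefficients, and let $\ell_j$ be the coefficient of $\zeta^j$ in $\log(1+w)$. Thus $\ell_1=w_1$. Define
$$
\Theta(w)=\Psi(\varphi_{hw_1}(x),r',0),\qquad r'_j=r_j+h^j\ell_j .
$$
Let $g(w)$ be the part of degree at most $p$ in $\zeta$ of
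$$
(1+w)\Big(\zeta-\sum_{j=2}^p(\rho_j+h\ell_j)\zeta^j\Big). \tag{4}
$$
The coefficient of $\zeta$ in $g(w)$ equals $1$ for every $w$. This is the source of the cancellation.

**Lemma 2.** *One has*
$$
\Theta(w)=E_x\big(e^{Q_r}(1+w)\big)+O(h^{p+1}),\qquad hF(\Theta(w))=E_x\big(e^{Q_r}g(w)\big)+O(h^{p+1}).
$$

*Proof.* Put $\theta=hw_1$ and $y=\varphi_\theta(x)$. Taylor's formula along the flow gives
$$
E_y(c)-E_x(e^{\theta\lambda}c)=\sum_{i=0}^{2p}c_i\,O(h^{2p+1-i}). \tag{5}
$$
The right side is $O(h^{p+1})$ if $c_i=O(h^{i/2})$ for all $i$. This property of $c$ is preserved by sums and products. It holds for $\zeta$, and it holds for $Q_{r'}$ because $j-1\ge j/2$. It therefore holds for $e^{Q_{r'}}$.

By definition $\Theta(w)=E_y(e^{Q_{r'}})$. Differentiating $\Psi$ along (3) gives
$$
hF(\Theta(w))=E_y\big((\zeta-hQ_{r'})e^{Q_{r'}}\big)+hc_{2p}L^{2p+1}\iota(y),
$$
where $c_{2p}=O(h^p)$ is the top coefficient of $e^{Q_{r'}}$. Apply (5) to both expressions, and note that
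$$
e^{\theta\lambda}e^{Q_{r'}}=e^{Q_r}\exp\Big(\sum_{j=1}^p\ell_j\zeta^j\Big),\qquad hQ_{r'}=\sum_{j=2}^p(\rho_j+h\ell_j)\zeta^j .
$$
The last exponential agrees with $1+w$ through degree $p$ in $\zeta$. The terms of higher degree have bounded coefficients and contribute $O(h^{p+1})$. ∎

**Lemma 3.** *There are numbers $A_2,\dots,A_p$, with $A_j$ depending only on $p$, $\Lambda$ and $C_2,\dots,C_{j-1}$, such that the following hold.*

1. *Every $v\in S_p(z)$ has the form*
$$
v=F(z)+\sum_{j=2}^ph^{j-1}e_jZ_j+O(h^p),\qquad |e_j|\le A_j. \tag{6}
$$
2. *If $v_i\in S_p(z)$, $\sum|\tau_i|\le p\Lambda h$ and $\tau=\sum\tau_i$, then $\pi(z+\sum\tau_iv_i)=\varphi_\tau(x)+O(h^p)$.*

*Proof.* We show by induction on $q=1,\dots,p$ that (6) holds on $S_q(z)$ with remainder $O(h^q)$. The bounds $A_j$ may grow with $q$, but they keep the stated dependence. For $q=1$, take $e_j=0$.

Assume the claim for some $q<p$. Let $Y=z+\sum\tau_iv_i$, where $\sum|\tau_i|\le p\Lambda h$ and $v_i\in S_q(z)$ has coefficients $e_{ij}$. Put $z'=z-\nu=\Theta(0)$. Lemma 2 gives
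$$
hF(z)=hF(z')+O(h^p)=E_x\big(e^{Q_r}g(0)\big)+O(h^p),\qquad g(0)=\zeta-\sum_j\rho_j\zeta^j .
$$
Also $h^jZ_j=E_x(e^{Q_r}\zeta^j)$. Define
$$
w=\sum_i\frac{\tau_i}{h}\Big(g(0)+\sum_{j=2}^pe_{ij}\zeta^j\Big).
$$
Then $w_1=\sum\tau_i/h$, and $|w_j|\le p\Lambda(C_j+A_j)$ for $j\ge2$. Since $q+1\le p$, Lemma 2 yields
$$
Y=E_x\big(e^{Q_r}(1+w)\big)+\nu+O(h^{q+1})=\Theta(w)+\nu+O(h^{q+1}). \tag{7}
$$
We have $\Theta(w)-z'=O(h)$ and $\|\nu\|\le h^{p-1}$. Hence every fixed smooth map $\chi$ on $W$ satisfies
$$
\chi(\Theta(w)+\nu)=\chi(\Theta(w))+\chi(z)-\chi(z')+O(h^p). \tag{8}
$$
Taking $\chi=F$ and using Lemma 2 again, we obtain
$$
F(Y)=F(z)+h^{-1}E_x\big(e^{Q_r}(g(w)-g(0))\big)+O(h^{q+1}).
$$
By (4), $g(w)-g(0)$ has no terms of degree $0$ or $1$. For $j\ge2$, its coefficient of $\zeta^j$ is
$$
e_j=w_{j-1}-\sum_{i=2}^{j-1}\rho_iw_{j-i}+O(h).
$$
The last term is at most $1$ in absolute value for small $h$. The other terms are bounded in terms of $p$, $\Lambda$ and $C_2,\dots,C_{j-1}$. This completes the induction.

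For the second assertion, use (7) with $q=p-1$ and (8) with $\chi=\pi$, noting that $\pi(z)=\pi(z')$. ∎

*Proof of Theorem 1.* Let $\tilde V=(\|r\|^2+\|\nu\|^2)/2$, and define $X_e$ by $\dot x=X(x)$, $\dot r=0$, $\nabla_t\nu=0$. Choose a Riemannian metric on $W$ that is standard in the fiber coordinates $(r,\nu)$ and makes the fibers orthogonal to the directions with $\dot r=0$, $\nabla_t\nu=0$. In this metric the gradient of $\tilde V$ is the radial field of the fibers. Property 1 follows, with $G$ the inverse of the Cartesian matrix of the metric.

Choose $C_j=\Lambda A_j+2$ successively for $j=2,\dots,p$. This is possible because $A_j$ does not involve $C_j,\dots,C_p$. While a run is in $\mathcal B_h$, Lemmas 1 and 3 give
$$
\dot z=F(z)+\sum_{j=2}^ph^{j-1}\bar e_jZ_j+O(h^p),\qquad |\bar e_j|\le\Lambda A_j .
$$
Since $Z_j$ is the coordinate vector field of $r_j$, it follows that, almost everywhere,
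$$
\dot x=X(x)+O(h^p),\qquad \dot r_j=-r_j+h^{j-1}\bar e_j+O(h^p),\qquad \frac{d}{dt}\|\nu\|\le-\|\nu\|+O(h^p).
$$
Initially $r=0$ and $\nu=0$. For small $h$ we therefore have $|r_j|\le(\Lambda A_j+1)h^{j-1}$ and $\|\nu\|=O(h^p)<h^{p-1}$. Thus the run never reaches the boundary of $\mathcal B_h$, and property 2 follows. ∎

**Theorem 2.** *If $X$ vanishes nowhere and $N\ge2m+p-1$, then the $p$-free embeddings are open and dense in $C^\infty(M,\mathbb R^N)$.*

*Proof.* In flow-box coordinates, the columns of the $N\times(m+p-1)$ matrix $(D\iota,L^2\iota,\dots,L^p\iota)$ are distinct partial derivatives of $\iota$. The $p$-jets for which this matrix is not injective thus form a closed finite union of submanifolds of codimension at least $N-m-p+2>m$. By Thom's jet transversality theorem, the maps whose jets avoid this set are open and dense. Since $N\ge2m+1$, embeddings are open and dense by Whitney's theorem. Both theorems are in [14, Chapter II]. ∎

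**Remark 1.** Equilibria are a real obstruction. Suppose that an Euler step from $\iota(M)$ has order $2$ after a retraction $\pi$. Then $D^2\pi[L\iota,L\iota]=DX\cdot X$ in a chart. The left side vanishes to second order at an equilibrium, which forces $(DX)^2=0$ there. The obstruction disappears when a phase $\dot\theta=1$ is adjoined. Theorems 1 and 2 then apply on $M\times S^1$ to *every* vector field on $M$, with $N=2m+p+1$.

**Remark 2.** The weights in Definition 1 are scalars, so the method or the delay must act in the same way on all coordinates. Additive noise is not cancelled. The field $F$ involves high derivatives of $X$, and we claim no saving in computation over a high-order method with a known step.

#### 2.2.2 Application to the Circle and the Free Rigid Body

Consider $\dot\theta=1$ with the $4$-free embedding $\iota(\theta)=(e^{i\theta},e^{2i\theta})\in\mathbb C^2$. Here $L$ acts as multiplication by $i$ and $2i$. The exponential series can be summed without truncation, and the left side of (5) is then zero. With $\psi=\arg(z_2\bar z_1^{\,2})$, the construction becomes
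$$
\dot z_k=z_k\Big(ik-\log|z_k|-\frac{ik^3\psi}{6}\Big)\quad(k=1,2),\qquad \pi(z)=\arg z_1-\frac{\psi}{6}.
$$
One Euler step from the circle advances $\pi$ by
$$
\tfrac43\arctan h-\tfrac16\arctan 2h=h-\tfrac45h^5+O(h^7),
$$
which is a Richardson extrapolation across the two harmonics. Under a constant delay $\tau$, a rotating solution $z_k=a_ke^{ik\omega t}$ satisfies $\omega(4\cos\omega\tau-\cos2\omega\tau)=3$. The frequency near $1$ is therefore $1+\tau^4/6+O(\tau^6)$.

For the free rigid body, the feedback integrator of [2] works in $\mathbb R^{3\times3}\times\mathbb R^3=\mathbb R^{12}$. It stabilizes a level set of the energy and the spatial angular momentum in $\mathrm{SO}(3)\times\mathbb R^3$. A regular level set is a closed surface without equilibria. After an arbitrarily small perturbation of its embedding, Theorems 1 and 2 give order $9$ for every consistent Runge–Kutta method, with no additional states.

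### 2.3 Control Systems with Held Inputs

#### 2.3.1 Theory

Consider $\dot x=X(x,u)$ on a submanifold $M\subset\mathbb R^n$. Let $\varphi^u_t$ be the flow for a constant input $u$. The manifold need not be compact, and equilibria are allowed.

**Theorem 3.** *Let $K\subset M$ be compact, let $U$ be a compact set of inputs, and put $N=(n+1)(p+1)$. There exist a control system $\dot z=F(z,u)$ on $\mathbb R^N$, an embedding $\iota:M\to\mathbb R^N$, and a map $\pi:W\to M$ on a neighborhood of $\iota(M)$ with $\pi\circ\iota=\mathrm{id}$, such that for every $\Lambda$ there are $h_0,C>0$ with the following property.*

*Let $z_0\in\iota(K)$. Let $z_{k+1}$ be obtained from $z_k$ by any step (1) for $F(\cdot,u_k)$, where $u_k\in U$, that is bounded by $\Lambda$ and has length $\eta_k\le h\le h_0$. As long as $\pi(z_0),\dots,\pi(z_k)\in K$, one has $z_{k+1}\in W$ and*
$$
\big\|\pi(z_{k+1})-\varphi^{u_k}_{\eta_k}(\pi(z_k))\big\|\le C\eta_kh^p. \tag{9}
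$$

The construction imitates an infinite-dimensional system. Its state is a time $\theta$ together with a curve $P(\sigma)$, and its output is $P(\theta)$. Let $\gamma$ be the constant-input trajectory with $\gamma(\theta)=P(\theta)$. Move each point $P(\sigma)$ with velocity $(\gamma(\sigma)-P(\sigma))/(\sigma-\theta)$, so that it meets $\gamma$ at time $\sigma$. This motion is straight and uniform, so integrators reproduce it exactly. We shall keep $p$ Taylor coefficients of this velocity and use one more for stabilization.

Let $\Pi$ be the nearest-point projection of a tubular neighborhood onto $M$. Following [1], extend and stabilize $X$ by
$$
f(x,u)=X(\Pi x,u)-(x-\Pi x).
$$
Along the flow $\psi^u_t$ of $f$, the distance $\delta(x)=\|x-\Pi x\|$ decays as $e^{-t}$. For a curve $P$ write $P^{[j]}=P^{(j)}/j!$. Let $f_j(x,u)$ be the $j$th Taylor coefficient of $t\mapsto\psi^u_t(x)$ at $t=0$.

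Let $\mathcal P$ be spanned by $\cos j\sigma$ and $\sin j\sigma$ for $1\le j\le(p+1)/2$, together with the constants if $p$ is even. It is the solution space of a linear differential equation of order $p+1$ with constant coefficients. Hence the Taylor coefficients of orders $0,\dots,p$ at any point are coordinates on $\mathcal P$. For the same reason, a basis of $\mathcal P$ gives a $p$-free embedding of the circle $\dot\theta=1$ in $\mathbb R^{p+1}$. Theorem 1 turns this embedding into a clock $\dot c=F_c(c)$ with phase $\theta(c)$.

The state is $z=(c,P)\in\mathbb R^{p+1}\times\mathcal P^n$. Write $\beta_j=P^{[j]}(\theta)$. Define $B=B(\theta,P,u)\in\mathcal P^n$ by
$$
B^{[j]}(\theta)=f_{j+1}(\beta_0,u)-\beta_{j+1}\quad(0\le j<p),\qquad B^{[p]}(\theta)=-(p+1)\beta_{p+1}-\sum_{j=1}^p\kappa_j\beta_j. \tag{10}
$$
The ambient system and its output are
$$
\dot c=F_c(c),\qquad \dot P=B(\theta(c),P,u),\qquad \pi(c,P)=\Pi\beta_0 .
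$$
Let $\iota(x)$ be the state whose clock is on the circle at phase $0$, with $\beta_0=x$ and $\beta_1=\dots=\beta_p=0$. Along exact solutions,
$$
\dot\beta_0=f(\beta_0,u),\qquad \dot\beta_j=j\beta_{j+1}+f_{j+1}(\beta_0,u)\quad(1\le j<p),\qquad \dot\beta_p=-\sum_{j=1}^p\kappa_j\beta_j. \tag{11}
$$
Choose the gains $\kappa_j$ so that the chain of integrators $(\beta_1,\dots,\beta_p)$ is Hurwitz. The ambient system is then a stable embedding of the plant, extended by an oscillator and a stable linear filter.

Let $H(\beta_1,\dots,\beta_p)$ be a quadratic Lyapunov function of the filter. Fix a small $\epsilon>0$. The forcing in (11) is bounded when $\Pi\beta_0\in K$, $\delta(\beta_0)\le\epsilon$ and $u\in U$. Hence there is $H_0>0$ such that $\dot H\le-1$ there whenever $H\ge H_0/2$. Let $\mathcal K$ be the compact set defined by
$$
\Pi\beta_0\in K,\qquad \delta(\beta_0)\le\epsilon,\qquad H\le H_0,
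$$
with $c$ in a small closed tube about the circle. Multiply $B$ by a cutoff function equal to $1$ near $\mathcal K$. This defines $F$, which is bounded on $\mathbb R^N\times U$.

**Lemma 4.** *Consider a step (1) bounded by $\Lambda$, of length $\eta\le h$, from a state in $\mathcal K$ whose clock component is the end of an $(h,\Lambda)$-run of type (a) starting on the circle. For small $h$,*
$$
\beta_0^+=\psi^u_\eta(\beta_0)+O(\eta h^p),
$$
*uniformly in the state, the step and $u\in U$.*

*Proof.* Translate the phase so that $\theta=0$ at the start of the step, and put $t_i=\eta\sum_la_{il}$. The clock lies in $\mathcal B_h$ by the proof of Theorem 1. By Lemmas 1 and 3 and by (2), the stage phases and the final phase satisfy
$$
\theta_i=t_i+O(h^p),\qquad \theta^+=\eta+O(\eta h^p). \tag{12}
$$
We suppress $u$. Let $\gamma(\sigma)=\psi_\sigma(P(0))$ and $B_0=B(0,P)$. By (10), the curve
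$$
\mathcal R(\sigma)=\gamma(\sigma)-P(\sigma)-\sigma B_0(\sigma)
$$
vanishes to order $p+1$ at $0$.

On $\mathcal P^n$ introduce the norm $|\Delta|_\eta=\sum_{j=0}^p\eta^j\|\Delta^{[j]}(0)\|$. Any fixed norm of $\Delta$ is $O(\eta^{-p}|\Delta|_\eta)$. By Taylor's formula, replacing the base point $0$ with any $t$ such that $|t|\le\Lambda\eta$ gives a uniformly equivalent norm. We claim that
$$
|t|\le\Lambda\eta,\quad|\Delta|_\eta=O(\eta^{p+1})\quad\Longrightarrow\quad|B(t,P+tB_0+\Delta)-B_0|_\eta=O(\eta^p). \tag{13}
$$

To see this, put $\tilde P=P+tB_0+\Delta$. Then
$$
\gamma(\sigma)-\tilde P(\sigma)=(\sigma-t)B_0(\sigma)+\mathcal R(\sigma)-\Delta(\sigma),
$$
and $(\mathcal R-\Delta)^{[j]}(t)=O(\eta^{p+1-j})$ for $j\le p$. In particular $\tilde P(t)=\gamma(t)+O(\eta^{p+1})$. Since $f_{j+1}(\gamma(t))=\gamma^{[j+1]}(t)$, definition (10) gives, for $j<p$,
$$
B(t,\tilde P)^{[j]}(t)=(\gamma-\tilde P)^{[j+1]}(t)+O(\eta^{p+1})=B_0^{[j]}(t)+O(\eta^{p-j}).
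$$
For $j=p$ the difference is $O(1)$, because $\tilde P=P+O(\eta)$. This proves (13).

Now define
$$
P_i^0=P+t_iB_0,\qquad P_i^{q+1}=P+\eta\sum_la_{il}B(t_l,P_l^q).
$$
By (13) and induction, for each $q\le p$,
$$
|P_i^q-P-t_iB_0|_\eta=O(\eta^{p+1}),\qquad |B(t_i,P_i^q)-B_0|_\eta=O(\eta^p).
$$
Let $P_i$ be the actual stages, and let $d_q=\max_i\|P_i-P_i^q\|$ in a fixed norm. Then $d_0=O(\eta)$, and (12) gives $d_{q+1}=O(\eta(d_q+h^p))$. Hence $d_p=O(h^p)$. Using $\sum b_i=1$, we conclude that
$$
P^+=P+\eta B_0+\Delta+O(\eta h^p),\qquad |\Delta|_\eta=O(\eta^{p+1}).
$$
Evaluating at $\theta^+$ gives
$$
\beta_0^+=P(\eta)+\eta B_0(\eta)+O(\eta h^p)=\gamma(\eta)+O(\eta h^p).\qquad∎
$$

*Proof of Theorem 3.* We show by induction that $z_k\in\mathcal K$ and $\delta(\beta_0)=O(h^p)$ as long as the output is in $K$. The clock stays near its circle by Theorem 1. A step from $\mathcal K$ changes $H$ by $\eta\dot H+O(\eta^2)$, so it preserves $H\le H_0$ for small $h$. Lemma 4 gives a constant $C'$ with
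$$
\delta(\beta_0^+)\le e^{-\eta}\delta(\beta_0)+C'\eta h^p .
$$
Thus the bound $\delta(\beta_0)\le2C'h^p\le\epsilon$ is preserved as well, which completes the induction.

The map $(\eta,x)\mapsto\Pi\psi^u_\eta(x)-\varphi^u_\eta(\Pi x)$ vanishes when $\eta=0$ and when $x\in M$. It is therefore $O(\eta\,\delta(x))$. Together with Lemma 4, this proves (9). ∎

#### 2.3.2 Application to the Rigid Body System

Consider $\dot R=R\hat\Omega$, $\dot\Omega=u$ on $\mathrm{SO}(3)\times\mathbb R^3$, with $u$ in a closed ball about $0$. No embedding that keeps this manifold invariant can give Euler's method order $2$, whatever the feedback and the retraction. Indeed, at $\Omega=0$ the ambient velocity is linear in $u$, so the coefficient of $h^2$ in the retracted Euler step is quadratic in $u$. The exact attitude is $R\exp(h^2\hat u/2)$, whose coefficient of $h^2$ is linear in $u$ and nonzero. A dynamic extension is thus necessary.

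Theorem 3 provides one of dimension $13(p+1)$ on every bounded range of angular velocities. Its proof uses only that $f$ extends $X$ and that $\delta$ is Lipschitz, comparable with the distance to $M$, and exponentially decreasing. We may therefore take Chang's polynomial extension
$$
f=\big(R\hat\Omega-k_eR(R^TR-I),\ u\big),\qquad \delta=\|R^TR-I\|,
$$
for which the decay is proved in [1, Theorem 2]. All the functions $f_j$ in (10) are then polynomials.

### 2.4 Lower Bounds on the Dimension

Let $X$ be a nowhere vanishing vector field on a closed manifold $M$. A *design* consists of an embedding $\iota:M\to\mathbb R^N$, a vector field $F$ with $F\circ\iota=L\iota$, and a map $\pi$ into $M$ with $\pi\circ\iota=\mathrm{id}$. Both $F$ and $\pi$ are defined near $\iota(M)$. We say that it has *order $p$* if at least one of the following holds.

- **(R)** For every $x$ and every explicit consistent Runge–Kutta method, a step of length $h$ from $\iota(x)$ satisfies $\pi(z^+)=\varphi_h(x)+O(h^{p+1})$.
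- **(D)** For every $x$, $D\pi(\iota(x))\,F(\iota(\varphi_{-h}(x)))=X(x)+O(h^p)$.

The design of Theorem 1 satisfies both. For (D), take a run from $\iota(\varphi_{-h}(x))$ that is exact until time $h$ and is delayed by $h$ afterwards.

**Lemma 5.** *A design of order $p$ satisfies $D\pi(\iota(x))\,L^j\iota(x)=0$ for all $x$ and $2\le j\le p$.*

*Proof.* Under (D), expand in powers of $h$.

Under (R), put $\gamma(t)=\iota(\varphi_t(x))$ and choose distinct numbers $s_1,\dots,s_p$. Explicit Runge–Kutta methods of every order exist [9, Section II.9]. Use one to compute $Y_i=\gamma(s_ih)+O(h^{p+1})$. Then $z^+=\gamma(0)+h\sum b_iF(Y_i)$ is again an explicit method. Solve the Vandermonde system
$$
\sum_ib_is_i^{\,l-1}=\frac1l+(j-1)!\,\delta_{lj},\qquad 1\le l\le p .
$$
The method is consistent because $j\ge2$, and $z^+=\gamma(h)+h^jL^j\iota(x)+O(h^{p+1})$. Hence
$$
\pi(z^+)=\varphi_h(x)+h^jD\pi(\iota(x))\,L^j\iota(x)+O(h^{j+1}),
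$$
and the assertion follows. ∎

The next theorem shows that the dimension in Theorem 2 is exact.

**Theorem 4.** *Suppose that $M$ embeds in $\mathbb R^N$ and $N\le2m+p-2$. Then a nonempty open set of embeddings $M\to\mathbb R^N$ admits no design of order $p$.*

*Proof.* Since $M$ is closed, $N>m$. Replacing $p$ with $\min(p,N-m+1)$, we may assume that $d=N-m-p+2$ satisfies $1\le d\le m$. Take flow-box coordinates $(s,y_2,\dots,y_m)$ with $X=\partial_s$, and consider the immersion germ
$$
\iota_0=\big(s+s^p,\ y_2,\dots,y_m,\ s^2,\dots,s^{p-1};\ \ s^{p+1},\ y_2s^p,\dots,y_ds^p\big)\in\mathbb R^{N-d}\times\mathbb R^d .
$$
Any two immersion germs differ by a germ of a diffeomorphism of $\mathbb R^N$, and such a germ extends to a global diffeomorphism. So some embedding of $M$ has the germ $\iota_0$.

For $\iota$ near this embedding, we can write uniquely, near the origin,
$$
L^p\iota=a\,\partial_s\iota+\sum_{i=2}^ma_i\,\partial_{y_i}\iota+\sum_{j=2}^{p-1}a'_jL^j\iota+(0,\xi),\qquad \xi\in\mathbb R^d .
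$$
For $\iota_0$ we have $a(0)=p!$, and $\xi=((p+1)!\,s,\ p!\,y_2,\dots,p!\,y_d)$ up to terms of second order. Thus $\xi$ is a submersion at the origin. For every sufficiently close $\iota$, it has a zero at which $a\ne0$. If a design of order $p$ existed, applying $D\pi$ at that point would give $a\partial_s+\sum a_i\partial_{y_i}=0$ by Lemma 5. This is impossible. ∎

**Theorem 5.** *If a design has order $p$ and $F$ is real analytic near $\iota(M)$, then $N\ge m+p-1$. In particular, no analytic design has all orders.*

*Proof.* A trajectory $\gamma:\mathbb R\to\iota(M)$ is analytic and bounded. Let $\mathcal E$ be the span of all the vectors $\ddot\gamma(t)$, and let $e=\dim\mathcal E$. Modulo $\mathcal E$, the curve $\gamma$ is affine and bounded, hence constant. So $\dot\gamma(t)\in\mathcal E$ for all $t$.

The Wronskian of linearly independent analytic functions is not identically zero. Hence $\gamma^{(2)},\dots,\gamma^{(e+1)}$ form a basis of $\mathcal E$ at some time $t_0$. If $e\le p-1$, Lemma 5 gives $\mathcal E\subset\ker D\pi(\gamma(t_0))$, contradicting $D\pi\,\dot\gamma=X\neq0$. Therefore $\gamma^{(2)},\dots,\gamma^{(p)}$ are independent at $t_0$. They lie in $\ker D\pi$, which has dimension $N-m$. ∎

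The field in Theorem 1 is analytic near $\iota(M)$ whenever $M$, $X$ and $\iota$ are. For the circle and even $p$, the embedding $(e^{i\theta},\dots,e^{ip\theta/2})$ is $p$-free and attains the bound of Theorem 5.

For control systems the cost can be multiplicative, even if dynamic extensions are allowed and only Euler's method is considered.

**Theorem 6.** *Let $x_0$ be a point of any $m$-manifold $M$. For a residual set of systems $\dot x=X(x,u)$ with $u\in[0,1]$, in the compact-open $C^\infty$ topology, the following holds for every $p$. If a point $z\in\mathbb R^N$, a smooth map $\pi$ defined near $z$, and vectors $F(z,u)$ satisfy*
$$
\pi(z+hF(z,u))=\varphi^u_h(x_0)+O(h^{p+1})\quad\text{for every }u,
$$
*then $N\ge mp$.*

*Proof.* In a chart centered at $x_0$, let $\Gamma(u)\in\mathbb R^{mp}$ list the first $p$ derivatives of $t\mapsto\varphi^u_t(x_0)$ at $0$. The hypothesis places every $\Gamma(u)$ in the image of the polynomial map
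$$
v\mapsto\big(D^j\pi(z)[v,\dots,v]\big)_{j=1}^p .
$$
If $N<mp$, the components of this map are algebraically dependent, so a nonzero polynomial vanishes on $\Gamma$. It suffices to exclude this on an open dense set of systems, for each $p$ and each bound on the degree.

Let $D$ be the number of monomials on $\mathbb R^{mp}$ up to the given degree, and fix distinct inputs $u_1,\dots,u_D$. The determinant of these monomials evaluated at $D$ points is a nonzero polynomial in the points. Its nonvanishing at $\Gamma(u_1),\dots,\Gamma(u_D)$ is an open condition that excludes a polynomial relation of that degree.

For density, note that the fields $X(\cdot,u_i)$ can be perturbed independently. First make $X(x_0,u_i)\ne0$, and choose a linear form $\alpha$ equal to $1$ on this vector. Adding $\alpha(x)^{j-1}a$ to the field near $x_0$, with $a\in\mathbb R^m$, preserves the first $j-1$ derivatives of the trajectory and changes the $j$th by $(j-1)!\,a$. By the inverse function theorem, small perturbations move each $\Gamma(u_i)$ over a full neighborhood. The determinant can therefore be made nonzero. ∎

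## 3 Conclusion

Stable embedding can control the error along a manifold as well as the distance to it. For a nowhere vanishing field on a closed manifold, each dimension beyond $2m+1$ raises the attainable order by one, simultaneously for all consistent Runge–Kutta methods and all common delays. This rate is optimal for generic embeddings and for analytic designs. For control systems with held inputs on compact sets, the worst-case dimension is of order $mp$, since Whitney's theorem allows $n\le2m+1$ in Theorem 3.

Two questions remain open. We do not know whether a smooth, nonanalytic design can beat the bound $m+p-1$. We also do not know the least dimension for control-affine systems with a fixed number of inputs, which Theorem 6 does not cover.
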